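# Termination of largest-index pivoting with a tolerance is PSPACE-complete for nearly orthonormal $l_1$-minimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal block coordinate homotopy method of Wang, Wei, Yu, and Xu repairs an incorrect working set by pivoting on the largest index that fails an $\varepsilon$-relaxed optimality test. For $\varepsilon=0$ this is a classical anticycling rule. We study it for $\varepsilon>0$, in exact arithmetic and from a prescribed starting sign vector. We prove that deciding whether it stops is PSPACE-complete, even for $q$-dimensional problems with $O(\log q)$-bit entries and condition number at most $1+C/\log q$, where $C$ is an absolute constant. On such problems the procedure can cycle, or stop only after $2^{\Omega(q^{1/77})}$ pivots. The restriction on the condition number is optimal up to $C$: below $1+1/(8\log_2q+36)$ the procedure always stops, after a number of pivots polynomial in $q$ and the ratio of the initial violation to $\varepsilon$. Hence the smallest proximal parameter that guarantees termination from every start has order $L\log q$, where $L$ bounds the norm of the block Gram matrix.

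**Key words.** LASSO, homotopy method, principal pivoting, cycling, proximal term, PSPACE-completeness

**AMS subject classifications.** 90C20, 90C33, 90C60, 68Q17

## 1. Introduction.

In this paper, we determine the worst-case behavior of a pivoting procedure for the problem

$$\min_{y\in\mathbb R^q}\Big\{\tfrac12y^THy+s^Ty+\lambda\|y\|_1\Big\},\tag{1.1}$$

where $H$ is symmetric positive definite and $\lambda>0$. We write $\kappa$ for the condition number of $H$, $\|\cdot\|$ for the Euclidean and spectral norms, and $x_+=\max(x,0)$. Inequalities between vectors are componentwise.

A sign vector $\sigma\in\{-1,0,1\}^q$ determines the working set $W=\{j:\sigma_j\ne0\}$ and the vectors

$$y_W=-H_{WW}^{-1}(s_W+\lambda\sigma_W),\qquad y_{W^c}=0,\qquad g=Hy+s.\tag{1.2}$$

Given $\varepsilon>0$, we say that an index $j$ *fails* if

$$j\in W\ \text{ and }\ \sigma_jy_j\le0,\qquad\text{or}\qquad j\notin W\ \text{ and }\ |g_j|>\lambda+\varepsilon.\tag{1.3}$$

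Otherwise it *passes*. A *pivot* on a failing index sets $\sigma_j=0$ in the first case and $\sigma_j=-\operatorname{sign}(g_j)$ in the second.

**Algorithm 1.** $\varepsilon$-precision verification-correction [18, section 4.2].

```
Inputs: H, s, λ, ε, and a starting sign vector σ;
   while some index fails (1.3) do
      pivot on the largest failing index and recompute (1.2);
   end while
```

Wang, Wei, Yu, and Xu [18] use this procedure inside a homotopy method, on subproblems with $H=A_B^TA_B+\delta I$. Their test for $j\in W$ is $|g_j+\lambda\operatorname{sign}(y_j)|>\varepsilon$, which in exact arithmetic agrees with (1.3) when $\varepsilon<\lambda$. They leave the sign of an entering index implicit, and we use the one dictated by the Karush–Kuhn–Tucker conditions. For finite termination they appeal to the theory of single principal pivoting [11, 12].

That theory assumes exact tests, and a tolerance can invalidate it. Take $\lambda=200$, $\varepsilon=6$, and

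$$H=\begin{pmatrix}2000&12000&-200\\12000&90000&-1800\\-200&-1800&41\end{pmatrix},\qquad s=\begin{pmatrix}-180\\100\\-207\end{pmatrix}.$$

With all nonzero signs equal to $1$, Algorithm 1 follows the cycle

$$\emptyset\to\{3\}\to\{2,3\}\to\{1,2,3\}\to\{1,2\}\to\{1\}\to\emptyset.$$

The tolerance matters only at $\{1\}$, where it hides the violation $g_3=-205$. This example is a rescaled and reordered instance of Stickney and Watson [17] (see [8, section 5]), and it is badly conditioned.

The method of [18] has two safeguards. The proximal term makes $H$ well conditioned, and the tolerance prevents additions caused by tiny violations. For a descent method, these two properties would give a polynomial bound on the number of steps. It is therefore natural to ask whether they do so for Algorithm 1, and how large $\delta$ must be.

With exact tests, a fixed index order is finite for linear complementarity problems with P-matrices by Murty's theorem [14]. It can take exponentially many steps, even for positive definite matrices [5] and under a Cayley contraction condition [3]. Every rule takes linearly many steps for K-matrices [7]. Schmelzer and Stoll [16] retain finite termination under inexact linear solves whose errors are small relative to the decision margins.

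Predicting the course of a pivoting algorithm is known to be PSPACE-hard for certain simplex rules [1, 6] and for the Lemke–Howson method [10]. Detecting a cycle in a unique sink orientation given by a circuit is also PSPACE-hard [9]. These hardness results do not concern convex problems with a Hessian close to the identity.

Our main result, Theorem 5.1, shows that Algorithm 1 can simulate any space-bounded computation while $\kappa\le1+C/\log q$ and the data are bounded by $O(q)\varepsilon$. Its termination problem is thus PSPACE-complete, although (1.1) itself is easy to solve for such data. Theorem 2.3 shows that the restriction on $\kappa$ is optimal up to the constant, and Corollary 5.2 gives the resulting order of $\delta$. The hardness results are asymptotic and concern prescribed starting sign vectors. We do not claim that the warm start of [18] produces these vectors.

The logarithm has the same origin as the logarithmic growth of triangular truncation [13], which also enters Oswald's analysis of relaxation methods [15]. Our pivot bound uses Rademacher–Menshov chaining on a tree similar to the tree-partitions of [4]. The hard instances use a Wiener–Hopf-type construction and, as in [6], a clock that drives a circuit.

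Section 2 proves the pivot bound. Section 3 constructs a working set that travels around a circle. Section 4 turns copies of it into a Boolean network, and section 5 derives the main results.

## 2. A pivot bound for small condition numbers.

Let $\mu=(\lambda_{\max}(H)+\lambda_{\min}(H))/2$. Define the violation vector $v(\sigma)$ by

$$v_j=\mu(-\sigma_jy_j)_+\quad(j\in W),\qquad v_j=(|g_j|-\lambda)_+\quad(j\notin W).$$

Dividing $H,s,\lambda,\varepsilon$ by $\mu$ changes neither the pivots nor $v/\varepsilon$. In this section we therefore assume that $H=I+E$ with $\rho:=\|E\|=(\kappa-1)/(\kappa+1)$.

Put $z=y-g=-s-Ey$. A *switch* is a pair $a=(j,\nu)$ with $\nu=\pm1$, and it is *on* if $\sigma_j=\nu$. Let $\xi_{(j,\nu)}=\nu z_j-\lambda$. Then

$$y_j=\sum_{\nu:\ (j,\nu)\text{ on}}\nu\,\xi_{(j,\nu)}.\tag{2.1}$$

Each pivot toggles one switch $a$. It turns $a$ on only if $\xi_a>\varepsilon$, and off only if $\xi_a\le0$.

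**Lemma 2.1.** *If $\sigma$ and $\sigma'$ differ only in switches of a set $S$, then $\|\xi'-\xi\|\le(\kappa-1)\|\xi_S\|$.*

*Proof.* By (2.1), $y'-y=\Pi(z'-z)+u$, where $\Pi$ is the coordinate projection onto $W'$ and $\|u\|\le\sqrt2\|\xi_S\|$. Since $z'-z=-E(y'-y)$, we obtain

$$\|\xi'-\xi\|=\sqrt2\|z'-z\|\le\frac{2\rho}{1-\rho}\|\xi_S\|=(\kappa-1)\|\xi_S\|.\qquad\square$$

**Lemma 2.2.** *Let $h=2\lceil\log_2(8q)\rceil$. For every finite nonempty pivot sequence, there is a binary tree of intervals of steps with the following properties. The root is the whole sequence, every nonleaf is the disjoint union of its two children, and the leaves are single steps. For every node $J$, the first and last toggles in $J$ of any switch lie at most $h$ levels below $J$.*

*Proof.* Call the root principal. In a principal interval with at least two steps, mark the first and last toggles of each switch. The marked steps and the gaps between them form at least two and at most $8q$ pieces. Arrange these pieces, in order, as the leaves of a binary tree of height at most $h/2$. Declare the gaps principal and repeat.

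Every nonleaf $J$ is a union of pieces of a principal interval, each at most $h/2$ levels below $J$. A first or last toggle in $J$ is either such a piece or a first or last toggle in a gap. In the latter case it lies at most $h/2$ levels below that gap. $\square$

**Theorem 2.3.** *Assume that $\kappa\le1+1/(8\log_2q+36)$ and $\varepsilon>0$. Starting from $\sigma^0$, every sequence of pivots on failing indices, chosen in any order, has length at most $q+16\|v(\sigma^0)\|^2/\varepsilon^2$.*

*Proof.* Fix a finite sequence and its tree. Put $\gamma=\kappa-1$, so that $\gamma(h+1)\le1/4$. Let $\xi^k$ be the vector after step $k$, and let $a_k$ be the switch toggled at that step. For a node $J=\{k+1,\dots,l\}$, put $\Delta_J=\xi^l-\xi^k$. Define

$$V^2=\sum_k(\xi^{k-1}_{a_k})^2,\qquad D^2=\sum_J\|\Delta_J\|^2.$$

We first bound $D$. Suppose that $a$ is toggled in $J=\{k+1,\dots,l\}$, for the first time at step $f$. The steps of $J$ before $f$ form a disjoint union of nodes $J_i(a)$, with at most one at each depth $i=1,\dots,h$ below $J$. Hence

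$$|\xi^k_a|\le|\xi_a^{f-1}|+\sum_{i=1}^h|(\Delta_{J_i(a)})_a|.$$

Take the Euclidean norm over all such pairs $(J,a)$. Each $f$ occurs at most $h+1$ times. For fixed $i$, the pair $(J_i(a),a)$ determines $(J,a)$. Lemma 2.1 therefore gives

$$D\le\gamma\big(\sqrt{h+1}\,V+hD\big).\tag{2.2}$$

Next we bound $V$. Let $r_a=(-\xi_a^0)_+$ if $a$ is initially on, and $r_a=(\xi_a^0)_+$ otherwise. The two switches of index $j$ both have $r_a\le v_j(\sigma^0)$, so $\|r\|^2\le2\|v(\sigma^0)\|^2$. If $k$ is the first toggle of $a$, then

$$|\xi_a^{k-1}|\le r_a+|\xi_a^{k-1}-\xi_a^0|.$$

If instead the preceding toggle of $a$ was at step $k'$, then $\xi_a^{k'-1}\xi_a^{k-1}\le0$, and so

$$|\xi_a^{k-1}|\le|\xi_a^{k-1}-\xi_a^{k'-1}|.$$

In the first case, $\{1,\dots,k-1\}$ is a disjoint union of at most $h$ nodes. In the second, Lemma 2.2 applied to the two children of the lowest common ancestor of $k'$ and $k$ splits $\{k',\dots,k-1\}$ into at most $2h+1$ nodes. For fixed $a$ these intervals are disjoint. By the Cauchy–Schwarz inequality,

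$$V\le\|r\|+\sqrt{2h+1}\,D.\tag{2.3}$$

Combining (2.2) and (2.3) gives $V\le\|r\|+(\sqrt2/3)V$, whence $V^2\le8\|v(\sigma^0)\|^2$. Each addition contributes more than $\varepsilon^2$ to $V^2$, and the number of removals exceeds the number of additions by at most $q$. $\square$

## 3. A traveling working set.

From now on, $N$ is a sufficiently large integer and the constants in $O(\cdot)$ are absolute. Let

$$\eta=\Big(\sum_{k=1}^N\frac1k\Big)^{-1},\qquad t(\zeta)=1-\eta\sum_{k=1}^N\frac{\zeta^k}{k}.$$

The partial sums of $\sum\sin(k\vartheta)/k$ are uniformly bounded. Thus, for $\zeta=e^{\mathrm i\vartheta}$ with $0<|\vartheta|\le\pi$,

$$\eta(1-\cos\vartheta)\le\operatorname{Re}t\le2,\qquad|\operatorname{Im}t|=O\big(\eta\min(1,N|\vartheta|)\big).\tag{3.1}$$

Consider the polynomial curves

$$P(t)=(4,\ 1-4t^2),\qquad Q(t)=8t\,(4t^2-1,\ 4),\qquad\Phi^\pm=P\pm Q.$$

They satisfy $P\cdot Q=0$, where the dot product is bilinear. Both $\Phi^+$ and $\Phi^-$ start at $c_0:=(4,1)$, and they end at $\Phi^+(1)=(28,29)$ and $\Phi^-(1)=(-20,-35)$. On $[0,1]$,

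$$1\le\Phi^+\le29,\qquad-35\le\Phi^-\le6,\qquad1\le3c_0-2P\le9.\tag{3.2}$$

Let $\Phi^\pm[l]$ be the sum of the coefficients of $\zeta^0,\dots,\zeta^l$ in $\Phi^\pm(t(\zeta))$. Then $\Phi^\pm[0]=\Phi^\pm(1)$, and $\Phi^\pm[l]=c_0$ for $l\ge3N$.

**Lemma 3.1.** *For $l\ge0$, let $t_l=1-\eta\sum_{1\le k\le\min(l,N)}1/k\in[0,1]$. Then $\Phi^\pm[l]=\Phi^\pm(t_l)+O(\eta)$.*

*Proof.* Let $X_1,X_2,X_3$ be independent, with $\Pr(X_i=k)=\eta/k$ for $1\le k\le N$. For $1\le d\le3$, the coefficients of $(1-t(\zeta))^d$ up to degree $l$ sum to $\Pr(X_1+\dots+X_d\le l)$. This probability lies between $\Pr(X_1\le l/3)^d$ and $\Pr(X_1\le l)^d=(1-t_l)^d$. Moreover, $\Pr(l/3<X_1\le l)\le3\eta$. Now expand $\Phi^\pm$ in powers of $1-t$. $\square$

In the next theorem, a vector in $\mathbb R^{6m}$ has two components at each *site* $l\in\mathbb Z_{3m}$. We also write $c_0$ for the vector that equals $(4,1)$ at every site.

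**Theorem 3.2.** *Let $m\ge12N$. There are a real symmetric block circulant matrix $E_0$ with $\|E_0\|=O(\eta)$ and vectors $y^0,z^0\in\mathbb R^{6m}$ such that*

$$z^0=c_0-E_0y^0,\qquad y^0_l=z^0_l\ \ (0\le l<m),\qquad y_l^0=0\ \ (m\le l<3m),$$

*and the following hold:*

(i) $z_0^0=(-20,-35)$, $z_m^0=(28,29)$, *and* $\|z^0\|_\infty\le36$.

(ii) $z^0_l\ge1/2$ *for* $3N\le l<m$, *and* $z_l^0=c_0$ *for* $3N\le l<m-3N$.

(iii) $z_l^0\le10$ *for* $m+3N\le l<3m$.

*Proof.* Throughout the proof, $P,Q,\Phi^\pm$ without an argument are evaluated at $t(\zeta)$, with $|\zeta|=1$. Define

$$\chi=-\operatorname{Im}P\cdot\operatorname{Im}Q=256\,(\operatorname{Re}t)(\operatorname{Im}t)^2.$$

This is a Laurent polynomial in $\zeta$ with real coefficients, degree at most $3N$, and a zero of order at least two at $\zeta=1$. Hence

$$\frac{\chi}{1-\zeta}=\sum_{l=-3N}^{3N-1}e_l\zeta^l,\qquad\sum_le_l=0.$$

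By the integral formula for Fourier coefficients and (3.1),

$$|e_l|=O\Big(\eta^2\int_0^\pi\frac{\min(1,N\vartheta)^2}{\vartheta}\,d\vartheta\Big)=O(\eta).$$

Let $B_l^\pm=B^\pm_{-1-l}=\Phi^\pm[l]-c_0$ for $0\le l<3N$. Extend $B^\pm$ and $e$ by zero to $\mathbb Z_{3m}$, and set

$$z_l^0=c_0+B_l^-+B^+_{l-m}-B^-_{l-2m}-B^+_{l-2m}+(e_{l-2m},0).$$

Define $y^0$ as in the statement. The perturbations of $c_0$ near $0$, $m$, and $2m$ have disjoint supports. Up to $O(\eta)$, Lemma 3.1 shows that the values of $z^0$ there lie on the curves $\Phi^-$, $\Phi^+$, and $3c_0-2P$, respectively. Thus (3.2) gives (i)–(iii).

It remains to find $E_0$. For $\zeta^{3m}=1$, write $\hat x(\zeta)=\sum_lx_l\zeta^l$ and $\omega=\zeta^m$. Since $(1-\zeta)\hat x=\sum_l(x_l-x_{l-1})\zeta^l$, we have

$$F:=(1-\zeta)\widehat{y^0}=\Phi^--\omega\overline{\Phi^+},$$

$$G:=(1-\zeta)\widehat{(z^0-c_0)}=2\mathrm i\big(\operatorname{Im}\Phi^-+\omega\operatorname{Im}\Phi^+-2\omega^2\operatorname{Im}P\big)+\omega^2(\chi,0).$$

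We claim that, for $\zeta\ne1$,

$$F\ne0,\qquad F^*G\in\mathbb R,\qquad\|G\|=O(\eta)\|F\|.\tag{3.3}$$

If $\omega=1$, then $F=2\mathrm i\operatorname{Im}P-2\operatorname{Re}Q$ and $G=(\chi,0)$. The first component of $F$ is real, so $F^*G$ is real. The second component gives $\|F\|\ge64\operatorname{Re}t>0$, and hence $\|G\|/\|F\|\le4(\operatorname{Im}t)^2$.

Otherwise $\omega=(-1+\mathrm i\nu\sqrt3)/2$ with $\nu=\pm1$, and

$$\omega F=\operatorname{Re}Q+\nu\sqrt3\operatorname{Im}Q+\mathrm i\big(\nu\sqrt3\operatorname{Re}P-\operatorname{Im}P\big),$$

$$\omega G=2\nu\sqrt3\operatorname{Im}Q+(\chi,0)-6\mathrm i\operatorname{Im}P.$$

The first component of $P$ is $4$. Therefore $\|F\|\ge4\sqrt3$ and

$$\operatorname{Im}(F^*G)=-6\operatorname{Im}(P\cdot Q)-4\nu\sqrt3\big(\operatorname{Im}P\cdot\operatorname{Im}Q+\chi\big)=0.$$

Also $\|G\|=O(\eta)$ by (3.1). This proves (3.3).

Now put $\hat E(1)=0$ and, for $\zeta\ne1$,

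$$\hat E(\zeta)=-\frac{GF^*+FG^*}{\|F\|^2}+\frac{(F^*G)FF^*}{\|F\|^4}.\tag{3.4}$$

By (3.3), this matrix is Hermitian, has norm $O(\eta)$, and maps $F$ to $-G$. Moreover, $\hat E(\bar\zeta)=\overline{\hat E(\zeta)}$. The operator defined by $\widehat{E_0x}=\hat E\hat x$ is therefore real, symmetric, and block circulant, with norm $O(\eta)$. The transforms of $z^0-c_0$ and $-E_0y^0$ agree for $\zeta\ne1$, and both vanish at $\zeta=1$. $\square$

Let $y^p,z^p$ be the translates of $y^0,z^0$ by $p$ sites. Then $z^p=c_0-E_0y^p$, and $y^p$ is the restriction of $z^p$ to the *arc* $\{p,\dots,p+m-1\}$. The first site of the arc has negative values, and the site just beyond the arc has large positive values. Pivoting on these two sites advances the arc by one.

## 4. Simulation of Boolean networks.

**4.1. Networks.** A *network* has nodes $1,\dots,K$, divided into layers indexed by $\mathbb Z_3$. A node $i$ of layer $r$ has a set $I_i$ of inputs in layer $r-1$. Initial bits are given for layer 2, and one node $f$ of layer 1 is distinguished.

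The network runs in rounds of types $0,1,2,0,\dots$. In a round of type $r$, each node of layer $r$ takes the value $0$ if all its inputs equal $1$, and the value $1$ otherwise. The network *halts* when $f$ takes the value $0$.

**Lemma 4.1.** *Fix a deterministic single-tape Turing machine. From an initial configuration on $n$ tape cells that the machine never leaves, one can construct in polynomial time a network with $O(n)$ nodes that halts if and only if the machine accepts. It uses three rounds per machine step.*

*Proof.* Encode configurations as words over a fixed alphabet, so that each letter of the next word depends on three adjacent letters. Use fixed markers beyond the ends. We may assume that the machine signals acceptance by a special letter $*$ in the first position and repeats a rejecting configuration forever.

Layer 2 has a node for each position and letter, equal to $1$ exactly when the letter is present. Layer 0 has a node for each position and triple of letters, with the corresponding layer-2 nodes as inputs. It equals $0$ exactly when the triple is present.

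Layer 1 has a node for each position and letter. Its inputs are the triples at that position that produce a different letter, so it equals $0$ exactly when its letter comes next. It is the sole input of the corresponding layer-2 node. Let $f$ be the layer-1 node for the letter $*$ in the first position. $\square$

**4.2. The instance.** Fix a network and an integer $N\ge K$. Let

$$\Lambda_1=N^3,\quad\Lambda_2=N^8,\quad\Lambda_3=N^{18},\quad m=N^{76},\quad7N^{77}\le q\le N^{78}.$$

We will take $H=I+E$, $\lambda=q$, $\varepsilon=15$, and $s=-c-\lambda\mathbf 1$, with $\|E\|\le1/2$ and $\|c\|=O(\sqrt q)$.

For $\sigma\in\{0,1\}^q$, redefine $z=c-Ey$. Then $y_j=z_j$ on $W$, and $g_j=-z_j-\lambda$ off $W$. Also $\|z\|\le2\|c\|\le\lambda$. Hence negative signs never arise, and

$$j\in W\text{ fails}\iff z_j\le0,\qquad j\notin W\text{ fails}\iff z_j>15.\tag{4.1}$$

The indices are of three kinds.

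- There are *cells* $i=0,\dots,K$, each a copy of the $6m$ indices of section 3. Cell $0$ is a timer, and cell $i\ge1$ represents node $i$.
- For each cell $i$ and each $r\in\mathbb Z_3$, there are two *gates*: a holding gate $\mathsf h(i,r)$ of scale $\Lambda_1$ and an enabling gate $\mathsf e(i,r)$ of scale $\Lambda_2$.
- There are two *clocks* $\alpha,\beta$ of scale $\Lambda_3$.

Gates and clocks are called *controls*. For a control $j$, let $Y_j$ be $y_j$ divided by its scale. We pad the dimension to $q$ with isolated indices having $c_j=-1$. They start outside $W$ and never fail, so we ignore them.

Divide each cell into *sectors* $S_r=\{rm,\dots,rm+m-1\}$, $r\in\mathbb Z_3$. The *class* of a site, and of its two indices, is its remainder modulo $m$. Let $Z$ be the set of sites of class less than $3N$. Define $d^r\in\mathbb R^{6m}$ to equal $40$ on $Z\cap S_r$, $-40$ on $Z\setminus S_r$, and $0$ elsewhere.

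Let $\varphi_{i,r}$ be $1/(4m)$ times the sum of the first components of $y$ over sector $S_r$ of cell $i$. Put

$$\psi_0=2\varphi_{0,0}-1+Y_\beta,\qquad\psi_1=2\varphi_{0,1}-1+Y_\alpha,\qquad\psi_2=Y_\alpha-2\varphi_{0,0}.$$

Let $I(i,r)=I_i$ if $i\ge1$ belongs to layer $r$, and $I(i,r)=\emptyset$ otherwise. Writing $y_{[i]}$ for the part of $y$ in cell $i$, consider the affine map of $y$ with components

$$\begin{aligned}
\text{cell }i:&\quad c_0-E_0y_{[i]}+\sum_rY_{\mathsf h(i,r)}\,(d^r+E_0d^r_+),\\
\mathsf h(i,r):&\quad\Lambda_1\big(2\varphi_{i,r}-1-Y_{\mathsf e(i,r)}\big),\\
\mathsf e(i,r):&\quad\Lambda_2\Big(\psi_r-\sum_{j\in I(i,r)}(1-\varphi_{j,r-1})\Big),\\
\alpha:&\quad\Lambda_3(1-2\varphi_{0,1}-2\varphi_{f,2}),\\
\beta:&\quad\Lambda_3(1-2\varphi_{0,0}).
\end{aligned}\tag{4.2}$$

Write this map as $c-E_*y+Ty$, where $E_*$ acts as $E_0$ on each cell and as zero on the controls. The vector $c$ is integral, and $\|c\|=O(\sqrt q)$.

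There are $O(N)$ controls. The part of a control row of $T$ that acts on cells has norm $O(\Lambda_3/\sqrt m)$. Bounding $\|T\|$ by the Frobenius norm gives

$$\|T\|=O\Big(\frac N{\Lambda_1}+\frac{\sqrt N\Lambda_1}{\Lambda_2}+\frac{\sqrt N\Lambda_2}{\Lambda_3}+\frac{\sqrt N\Lambda_3}{\sqrt m}\Big)=O(N^{-2}).$$

Finally, let

$$E=E_*-T-T^T+R,$$

where the symmetric matrix $R$ rounds the entries to multiples of $q^{-3}$, with error at most $q^{-3}$ in each entry. Then

$$\|R\|\le q^{-2},\qquad\|E-E_*\|=O(N^{-2}),\qquad\|E\|=O(\eta)=O(1/\log q).\tag{4.3}$$

The proof of Theorem 3.2 bounds $\|F\|$ in (3.4) below by $q^{-O(1)}$. Hence such an $E$ can be computed in time polynomial in $q$.

Number the indices so that, from largest to smallest, they are: the gates; cells $K,K-1,\dots,0$, each ordered by increasing class; $\beta$; and $\alpha$. Remaining ties are broken arbitrarily.

**4.3. The schedule.** We now describe the intended pivots on indices other than gates.

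A cell is at *position* $(r,k)$, where $0\le k\le m$, if its working set is the arc starting at $p=rm+k$. It is in *state* $r$ if its working set is $S_r$, which corresponds to both $(r,0)$ and $(r-1,m)$. A *step* from $(r,k)$ to $(r,k+1)$ removes the two indices at site $p$ and adds the two at site $p+m$, in decreasing index order. Until all four pivots are complete, we keep the label $(r,k)$.

A round of type $r$ begins with every cell in some state and cell $0$ in state $r$. At that time, $\alpha\in W$ exactly when $r\ne1$, and $\beta\in W$ exactly when $r\ne0$. Cell $i$ is *released* if it is in state $r$ and all cells of $I(i,r)$ are in state $r-1$. In particular, cell $0$ is released. An unreleased cell in state $r'$ is assigned the position $(r'-1,m)$.

The released cells move from $(r,0)$ to $(r,m)$ one after another, in decreasing order, so cell $0$ moves last. The round then ends as follows.

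- Type 0: $\beta$ enters, and then $\alpha$ leaves.
- Type 1: if cell $f$ is in state 2, the schedule stops. Otherwise $\alpha$ enters.
- Type 2: $\beta$ leaves.

The schedule starts with a round of type 0. Initially, cells of layers 0 and 1 are in states 0 and 1, respectively. A cell of layer 2 is in state 2 if its initial bit is $1$, and in state 0 otherwise.

This schedule simulates the network. Indeed, by induction, a cell of layer $r$ begins each round of type $r$ in state $r$. It stays there if its node takes the value $1$. Otherwise it advances, and it returns to state $r$ during the next two rounds, in which it is released unconditionally. Thus, during the following round of type $r+1$, being in state $r$ represents the value $1$. The schedule stops exactly when the network halts, and cell $f$ stays in state 1 until that final round.

**4.4. Analysis of the pivots.** To each configuration of the schedule we attach ideal vectors $\tilde y,\tilde z$. For a cell $i$ at position $(r',k)$, let $p=r'm+k$ and $\theta=(2k/m-1)_+$, and put

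$$\tilde z_{[i]}=z^p+\theta d^{r'+1},\qquad\tilde y_{[i]}=y^p+\theta d_+^{r'+1}.\tag{4.4}$$

If $\theta>0$, the arc meets $Z$ exactly in $Z\cap S_{r'+1}$. Hence $\tilde y_{[i]}$ is always the restriction of $\tilde z_{[i]}$ to the arc. By Theorem 3.2(i) and (ii), the values of $\varphi_{i,r'},\varphi_{i,r'+1},\varphi_{i,r'+2}$ at $\tilde y$ are within $O(N/m)$ of

$$1-k/m,\qquad k/m,\qquad0.\tag{4.5}$$

Define $\tilde z$ on the controls by (4.2), using (4.5) for the $\varphi$'s. Evaluate the clocks first, then the enabling gates, and then the holding gates. For a gate, put $\tilde y_j=(\tilde z_j)_+$. For a clock, put $\tilde y_j=\tilde z_j$ if $j\in W$ and $\tilde y_j=0$ otherwise.

**Lemma 4.2.** *Suppose that $W$ agrees off the gates with a configuration of the schedule, and that every gate passes. Then $\|z-\tilde z\|=O(\eta)$.*

*Proof.* We first compute the ideal controls. Let the round have type $r$, and let cell $0$ be at $(r,xm)$. Whenever $\alpha\in W$, cell $f$ is in state 1. Substitution gives the following values.

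| $r$ | $\tilde Y_\alpha$ | $\tilde Y_\beta$ | $\psi_0$ | $\psi_1$ | $\psi_2$ |
|---|---|---|---|---|---|
| 0 | $1-2x$ | $0$ | $1-2x$ | $0$ | $-1$ |
| 1 | $0$ | $1$ | $0$ | $1-2x$ | $0$ |
| 2 | $1$ | $1-2x$ | $0$ | $0$ | $1-2x$ |

The only exception is the configuration just after $\beta$ enters, where $x=1$, $\tilde Y_\beta=1$, and $\psi_0=0$. In all cases, $(\psi_r)_+=(1-2x)_+$ and the other two $\psi$'s are nonpositive.

The ideal values of $\varphi_{j,r-1}$ belong to $\{0,1\}$ and are constant during the round. Hence $\tilde Y_{\mathsf e(i,r)}=(1-2x)_+$ if all cells of $I(i,r)$ are in state $r-1$, and all other enabling gates have value zero.

An unreleased cell in state $r'$ therefore has $\tilde Y_{\mathsf h(i,r')}=1$, and its other holding gates vanish. A released cell at $(r,k)$ has $k/m\ge x$, because cell $0$ moves last. Thus its holding gates for $r$, $r+1$, $r+2$ have the values $0$, $(2k/m-1)_+$, $0$.

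In both cases the holding gates supply exactly the coefficient $\theta$ in (4.4). Consequently, $c-E_*\tilde y+T\tilde y-\tilde z$ vanishes on the cells. On each control it is $O(\Lambda_3N/m)$, by (4.5).

Next we estimate $T^T\tilde y$. For each cell, (4.4) gives $E_0\tilde y_{[i]}=c_0-z^p+\theta E_0d_+^{r'+1}$. Since each $d^{r''}$ has $O(N)$ nonzero entries,

$$(d^{r''}+E_0d_+^{r''})^T\tilde y_{[i]}=O(N)\qquad(r''\in\mathbb Z_3).$$

The parts of $T^T\tilde y$ on the holding gates, enabling gates, clocks, and cells therefore have norms

$$O\Big(\frac{N^{3/2}}{\Lambda_1}\Big),\qquad O\Big(\frac{\sqrt N\Lambda_1^2}{\Lambda_2}\Big),\qquad O\Big(\frac{N\Lambda_2^2}{\Lambda_3}\Big),\qquad O\Big(\frac{N\Lambda_3^2}{\sqrt m}\Big),$$

respectively. All four are $O(1/N)$. Since $\|\tilde y\|=O(\sqrt q)$, so is $\|R\tilde y\|$. We conclude that

$$\|c-E\tilde y-\tilde z\|=O(1/N).\tag{4.6}$$

Finally we compare $y$ with $\tilde y$. We have $|y_j-\tilde y_j|\le|z_j-\tilde z_j|$ except at two kinds of indices.

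- At the at most three indices already pivoted in an unfinished step, the bound holds with an additional $76$, because $|\tilde z_j|\le76$.
- At a gate, it holds with an additional $15$, because a passing gate satisfies $|y_j-(z_j)_+|\le15$.

The additional gate errors have total norm $O(\sqrt N)$, and $E_*$ annihilates them. Using $z=c-Ey$, (4.3), and (4.6), we obtain

$$\|z-\tilde z\|\le O(\eta)\big(\|z-\tilde z\|+1\big)+O(N^{-3/2})+O(1/N).$$

For large $N$ this proves the lemma. $\square$

**Theorem 4.3.** *Start Algorithm 1 from the initial configuration of the schedule, with no gate in $W$. Its pivots off the gates are exactly those of the schedule. It stops if and only if the network halts.*

*Proof.* We first show that only finitely many gate pivots can occur consecutively. Let $\Gamma$ be the set of gates, and fix $U=W\setminus\Gamma$. Eliminating $y_U$ turns the gate pivots into pivots for a problem of the form (1.1) with matrix

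$$H_{\Gamma\Gamma}-H_{\Gamma U}H_{UU}^{-1}H_{U\Gamma}.$$

By (4.3), this matrix is within $O(N^{-2})$ of the identity. Since $|\Gamma|=O(N)$, Theorem 2.3 applies.

Gates have the largest indices, so any other pivot takes place when all gates pass. Assume inductively that the configuration belongs to the schedule. Lemma 4.2 then gives $\|z-\tilde z\|_\infty<1/4$ for large $N$.

Consider a cell at $(r,k)$, with $p=rm+k$. We claim that all its indices of class $k'<k$ pass. Let $l\in[0,3m)$ be the offset of such a site from $p$. There are three cases.

- *Sector $S_{r+1}$.* The site is in $W$, $l=m+k'-k$, and $d^{r+1}\ge0$ there. If $l\ge3N$, Theorem 3.2(ii) gives $\tilde z\ge1/2$. Otherwise $k'<3N$ and $k>m-3N$, so $\tilde z\ge-36+40(1-6N/m)>1$.
- *Sector $S_{r+2}$.* The site is outside $W$, $l=2m+k'-k$, and $d^{r+1}\le0$ there. If $l\ge m+3N$, Theorem 3.2(iii) gives $\tilde z\le10$. Otherwise $k'<3N$ and $k>m-3N$, so $\tilde z\le36-40(1-6N/m)<0$.
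- *Sector $S_r$.* The site is outside $W$, $l\ge2m$, and $d^{r+1}\le0$ there. Hence $\tilde z\le10$.

By (4.1), the claim follows. In particular, every index of a cell with $k=m$ passes.

If $k<m$, then $\theta d^{r+1}$ vanishes on class $k$, because either $k\ge3N$ or $\theta=0$. The ideal values at sites $p$, $p+m$, and $p+2m$ are $(-20,-35)$, $(28,29)$, and at most $10$, respectively. The failing indices of class $k$ are therefore exactly the remaining pivots of the current step. All cells with larger indices than the moving cell have $k=m$. Hence Algorithm 1 makes the scheduled pivot.

When all cells have finished moving, only clocks can fail. In rounds of types 0, 1, and 2, the pair $(\tilde z_\beta,\tilde z_\alpha)/\Lambda_3$ then equals

$$(1,-1),\qquad(1,\ 1-2\varphi_{f,2}),\qquad(-1,1),$$

respectively, where $\varphi_{f,2}$ has its ideal value $0$ or $1$. Since $\beta$ is the larger index, (4.1) gives exactly the scheduled clock pivots. If the schedule stops, both clocks pass, and Algorithm 1 stops as well. $\square$

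## 5. Complexity of the procedure.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Consider instances of Algorithm 1, including a starting sign vector, such that*

$$\kappa\le1+\frac C{\log q},\qquad\varepsilon=15,\qquad\lambda=q,\qquad\|s\|_\infty\le2q,\tag{5.1}$$

*and the entries of $H$ and $s$ are rationals with $O(\log q)$ bits.*

(i) *Deciding whether Algorithm 1 stops on such an instance is PSPACE-complete.*

(ii) *For every sufficiently large $q$, there is such an instance on which Algorithm 1 cycles. There is another on which it stops, but only after $2^{\Omega(q^{1/77})}$ pivots.*

(iii) *Even among such instances on which Algorithm 1 stops, deciding whether a given index belongs to the final working set is PSPACE-hard.*

*Proof.* By (4.3), the instances of section 4.2 satisfy (5.1) and the bound on the bit length.

For (i), there are $3^q$ sign vectors, and a pivot can be computed in polynomial time. Simulating at most $3^q$ pivots decides termination in polynomial space. Conversely, there is a fixed machine whose acceptance problem, with the available tape included in the input, is PSPACE-hard [2]. Apply Lemma 4.1 and Theorem 4.3, with $N$ the larger of $K$ and a sufficiently large constant and with $q=7N^{77}$. This is a polynomial-time reduction.

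For (ii), take $N=\lfloor(q/7)^{1/77}\rfloor$. A fixed network that never halts gives an infinite run, which is eventually periodic. A machine that counts to $2^n$ on $O(n)$ tape cells and then accepts, with $n$ a sufficiently small constant multiple of $N$, gives a finite run of at least $2^n$ rounds.

For (iii), use a machine that decides a PSPACE-complete language, writes its answer in the second tape position, and then always writes $*$ in the first. In the final round, the cell of the layer-1 node for "yes" in the second position ends in state 2 exactly when the answer is yes. Ask about any index of sector $S_2$ in that cell. $\square$

Scaling $s$, $\lambda$, and $\varepsilon$ together does not change the pivots, so the value $15$ is only a normalization.

Under the same bounds on the data, $\|v(\sigma)\|=O(\|s\|+\lambda\sqrt q)=O(q^{3/2})$ for every $\sigma$. If $C$ in (5.1) is replaced by a sufficiently small constant, Theorem 2.3 therefore guarantees termination in $O(q^3)$ pivots. A change in this one constant separates polynomial termination from PSPACE-completeness.

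The instances use only nonnegative signs. Theorem 5.1 thus also applies to Murty's rule with the test (4.1) for symmetric positive definite linear complementarity problems. The proof remains valid if an index is removed only when $y_j\le-\varepsilon'$, for any $0\le\varepsilon'\le15$. Indeed, scheduled removals have $y_j<-19$, and passing gates still satisfy $|y_j-(z_j)_+|\le15$.

We now return to the proximal subproblems of [18].

**Corollary 5.2.** *Let $L,\delta,\varepsilon>0$, and consider problems (1.1) with $H=A^TA+\delta I$ and $\|A^TA\|\le L$.*

(i) *If $\delta\ge(8\log_2q+36)L$, then Algorithm 1 stops from every starting sign vector, within the bound of Theorem 2.3.*

(ii) *If $q$ is sufficiently large and $\delta\le L\log q/(2C)$, then there are $A$, $b$, $\lambda>\varepsilon$, and a starting sign vector for which Algorithm 1 cycles on*

$$\min_y\Big\{\tfrac12\|Ay-b\|^2+\lambda\|y\|_1+\tfrac\delta2\|y\|^2\Big\}.$$

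*Proof.* Part (i) follows from $\kappa\le1+L/\delta$.

For (ii), take a cycling instance from Theorem 5.1 and scale it to the given $\varepsilon$. Multiplying $H$ by a positive constant preserves $g$ and the signs of $y$, so we may assume that $\lambda_{\min}(H)=\delta+L/4$. For large $q$ we have $\kappa\le2$, and hence

$$\lambda_{\max}(H)=\delta+(\kappa-1)\delta+\kappa L/4\le\delta+L.$$

Set $A=(H-\delta I)^{1/2}$ and $b=-A^{-1}s$. $\square$

## 6. Conclusion.

We have shown that a tolerance changes the nature of the largest-index rule. The exact rule is finite on every positive definite problem. The relaxed rule has a PSPACE-complete termination problem, even as the condition number tends to one at the rate $1/\log q$, and this rate is optimal. No fixed ratio $\delta/L$ makes the verification-correction procedure finite from all starts and for all block sizes, whereas a sufficiently large multiple of $\log q$ does.

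Our construction needs very large dimensions and depends on a fixed index order. We leave open the optimal exponent in Theorem 5.1(ii), and whether a similar result holds for the rule that pivots on the largest violation.
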